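\documentclass[pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{{\rm d}}
\newcommand{\bs}{{\bf s}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bF}{{\bf F}}
\newcommand{\MMSE}{{\rm MMSE}}
\newcommand{\EBP}{E_{\rm BP}}

\begin{document}

\title{Compressed Sensing without a Hard Phase:\\
Triangular Matrices, Exact Phase Diagrams, and the Shapes that Need No Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In compressed sensing with a Gaussian matrix, belief propagation can be trapped in a
metastable state far from the optimal estimate. The usual remedy is a band matrix with an
oversampled seed. We show that there is a simpler one: set to zero all entries above the
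diagonal joining two opposite corners of the matrix. For every signal distribution of finite
variance, every measurement rate and every positive noise level, density evolution then has a
single fixed point, and belief propagation attains the Bayes-optimal error for that matrix. We
compute this error in closed form. It is smooth at positive noise, and in the noiseless limit
its threshold is the information dimension of the signal. We also classify the staircase
shapes that are free of a hard phase for all signals, rates and noise levels. They are exactly
those whose row lengths have a non-increasing density, and the triangle is the only one of them
that reaches the optimal threshold. Finally we prove a logarithmic law for the convergence
time, of the kind observed by Krzakala, M\'ezard, Sausset, Sun and Zdeborov\'a.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background on the hard phase}

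Compressed sensing asks for an $N$-component signal given $M=\alpha N$ linear measurements. If
the signal components are independent and identically distributed (iid) with a known law, the
best estimate in mean square is the posterior mean. Belief propagation (BP), in the form known
as approximate message passing \cite{DMM}, is a fast way of trying to compute it. With an iid
Gaussian matrix it does not always succeed. For a Gauss-Bernoulli signal of density $0.4$,
noiseless reconstruction is possible for $\alpha>0.4$, but BP needs $\alpha\gtrsim0.59$
\cite{KMSSZ}. The set of parameters where BP has a larger error than the posterior mean is
called the hard phase.

Krzakala, M\'ezard, Sausset, Sun and Zdeborov\'a \cite{PRX,KMSSZ} traced the hard phase to a
first order transition, and got around it by nucleation. A small part of the signal, the seed,
is oversampled. It is reconstructed first, and a front then travels through the rest. Most of
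their seeding matrices are bands, as are those of the later theory. One design in \cite{KMSSZ},
called type (iii), is instead block lower triangular. It is presented there as another way of
growing a seed. The authors note that with $L$ blocks it converges in about $\log L$
iterations, whereas a band needs about $L$.

This example suggests a different question. A seed lets the algorithm escape from a metastable
state. \emph{Are there shapes of matrix for which no metastable state exists, whatever the
signal, and which shapes are they?} We answer this for all staircase shapes.

\subsection{Our main results}

The results are organized as follows.

\begin{itemize}
\item {\bf No hard phase.} For the triangular matrix, and more generally for every concave
shape in the sense defined below, density evolution has one fixed point and BP is
Bayes-optimal (Sec.~\ref{sec:analysis}). There is no seed and no coupling parameter. The only
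assumption on the signal distribution is a finite variance.

\item {\bf An exact phase diagram.} The triangle is solvable by one quadrature
(Sec.~\ref{sec:phase}). Let $I(\gamma)$ be the mutual information of one signal component seen
in Gaussian noise at signal-to-noise ratio $\gamma$. In the noiseless limit the mean-squared
error is
\begin{equation}
E_0=\frac{\alpha}{\int_0^\infty e^{-2I(\gamma)/\alpha}\,\dd\gamma}\,. \label{E0}
\end{equation}
The reconstruction threshold is the value of $\alpha$ at which the integral starts to diverge.
In the example above, erasing half of the matrix moves the BP threshold from $0.59$ to $0.4$,
and the transition becomes continuous.

\item {\bf A classification of shapes.} Every shape that is not concave has a hard phase for
some two-valued signal. Among concave shapes, only the triangle reaches the optimal threshold
(Sec.~\ref{sec:shapes}).

\item {\bf The convergence time.} With the type (iii) matrices of \cite{KMSSZ}, seeded or not,
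reconstructing all but the last $O(\log L)$ blocks takes $\Theta(\log L)$ iterations
(Sec.~\ref{sec:time}).

\item {\bf Scope.} The proofs rely on the state evolution theorem of \cite{JM} and on standard
facts about Gaussian channels, all stated below. The decoder knows the signal distribution and
the noise level. Our statements concern the mean-squared error, with $N\to\infty$ taken before
the noiseless limit. Optimality always refers to the matrix at hand. The triangle protects the
last components poorly, and we quantify this cost in Sec.~\ref{sec:noisy}.
\end{itemize}

The matrices are defined as follows. A \emph{shape} is a probability measure $\theta$ on
$(0,1]$, the distribution of the relative row lengths. Let $u_1\le\dots\le u_M$ be its
quantiles at the levels $\mu/M$, and let $\ell_\mu=\lceil Nu_\mu\rceil$. The \emph{staircase
matrix} of shape $\theta$ has independent entries
\begin{equation}
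F_{\mu i}\sim{\cal N}(0,1/N)\quad\text{for } i\le\ell_\mu\,,\qquad
F_{\mu i}=0\quad\text{for } i>\ell_\mu\,.
\end{equation}
If the components of the signal arrive one after the other, each measurement thus involves those
that have already arrived. The homogeneous matrix is $\theta=\delta_1$. The \emph{triangle} is
the uniform measure, for which $\ell_\mu=\lceil\mu N/M\rceil$. We call $\theta$ \emph{concave}
if $x\mapsto\theta((0,x])$ is concave on $[0,1]$. Equivalently, $\theta$ has a non-increasing
density $\theta'$.

\subsection{Related works}

\begin{itemize}
\item For homogeneous matrices, the replica formula for the optimal error was proved in
\cite{RP,BMDK}. It selects the best of possibly several fixed points of density evolution,
whereas BP reaches the worst.

\item Spatial coupling was brought from coding theory to compressed sensing in
\cite{KP,PRX,KMSSZ}. Donoho, Javanmard and Montanari \cite{DJM} proved that seeded band matrices
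give a vanishing error above the upper information dimension, and an error proportional to the
noise variance above the upper MMSE dimension. As the length and the width of the band diverge,
BP attains the optimal error of the homogeneous model \cite{BMDK}; see \cite{YJNP} for general
scalar recursions and \cite{Takeuchi,CHV} for other models. In these results the first order
transition of the homogeneous model remains, and BP is made to follow it in a limit of variance
profiles. Here the profile is fixed and the first order transition is absent. A different
method, used for superposition codes, tunes the column powers to the channel \cite{RGV}.

\item The spectrum of a square triangular Gaussian matrix was found by Dykema and Haagerup
\cite{DH}, and other staircase shapes are studied in \cite{CLM}. Spectra determine the error for
Gaussian signals, and our formula reduces to that of \cite{DH} in this case. Triangular
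matrices also underlie tree codes and anytime codes \cite{Schulman,GRTS}, where the goal is a
fast decay of the error with the decoding delay.

\item Several of our tools are borrowed. Deducing optimality from a unique fixed point by an
area argument goes back to \cite{MT,MMU}; see also \cite{DM}. The potential is a form of the
replica free entropy of \cite{KMSSZ}, and it is used as a Lyapunov function in \cite{YJNP}. The
uniqueness proof is an instance of the sliding method \cite{BN}. The converse uses the
all-or-nothing behavior of very sparse signals \cite{RXZ} and a union bound in the style of
\cite{JB}.
\end{itemize}

To our knowledge, the absence of a hard phase for the triangle, its solution for a general
signal, and the classification of shapes are new.

\section{Probabilistic reconstruction with staircase matrices}

The signal $\bs$ has iid components with law $P$ and variance $V\in(0,\infty)$. We observe
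$\bF$ and
\begin{equation}
y_\mu=\sum_{i=1}^N F_{\mu i}s_i+\xi_\mu\,,\qquad \mu=1,\dots,M\,,
\end{equation}
where the $\xi_\mu$ are independent ${\cal N}(0,\Delta)$ variables, $\Delta>0$, and
$M/N\to\alpha>0$. The optimal error is
\begin{equation}
\MMSE_N=\frac1N\,\E\big\|\bs-\E[\bs\,|\,\by,\bF]\big\|^2 .
\end{equation}
The mean of $P$ can be subtracted from the data, so we take it to be zero when convenient. In
the proofs we also allow side information $z_i=\sqrt h\,s_i+g_i$, with $h\ge0$ and independent
standard Gaussian $g_i$. The original problem is $h=0$.

\subsection{The scalar channel}

Let $S\sim P$, and let $G$ be an independent standard Gaussian variable. We write $m(\gamma)$
for the minimum mean-squared error of $S$ given $\sqrt\gamma S+G$, and $I(\gamma)$ for their
mutual information in nats. The function $m$ is positive, continuous and non-increasing on
$[0,\infty)$, and smooth on $(0,\infty)$. It satisfies \cite{GSV,GWSV}
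\begin{equation}
m(0)=V\,,\qquad m(\gamma)\le1/\gamma\,,\qquad 2I'(\gamma)=m(\gamma)\,. \label{scalar}
\end{equation}
The last identity also holds for a random vector of finite second moment, with $m$ the total
error, and conditionally on other observations \cite{GSV}. We set
\begin{equation}
\underline d=\liminf_{\gamma\to\infty}\frac{2I(\gamma)}{\log\gamma}\,,\qquad
\overline D=\limsup_{\gamma\to\infty}\gamma\, m(\gamma)\,.
\end{equation}
These are the lower R\'enyi information dimension \cite{GS} and the upper MMSE dimension
\cite{WV}. If $P$ has a discrete part and an absolutely continuous part of weight $\rho$, both
are equal to $\rho$ \cite{WV}.

\subsection{The main theorem}

Let $\EBP$ be the asymptotic error of BP, which is defined in Sec.~\ref{sec:BP}.

\begin{theorem}\label{thm:main}
Let $\theta$ be a shape.

(a) If $\theta$ is concave, then for all $P$, $\alpha>0$ and $\Delta>0$, density evolution has
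exactly one fixed point and $\lim_{N\to\infty}\MMSE_N=\EBP$.

(b) If $\theta$ is not concave, there are a two-point law $P$, a rate $\alpha>0$ and a noise
variance $\Delta>0$ such that $\limsup_{N\to\infty}\MMSE_N<\EBP$.
\end{theorem}

Part (a) is proved in Sec.~\ref{sec:analysis} and part (b) in Sec.~\ref{sec:converse}.

\section{The belief propagation algorithm and its density evolution}\label{sec:BP}

\subsection{Block matrices}

Split the columns into $L$ blocks $B_p$ of asymptotically equal size. Split the rows into
finitely many blocks of sizes $M_q$, with $M_q/N\to a_q>0$. Let the entries in block $(q,p)$ be
independent ${\cal N}(0,J_{qp}/N)$ variables. Assume that the signal, the side information and
the noise are jointly independent of the matrix. Assume also that the empirical law of the noise
in row block $q$ converges, together with its second moment, whose limit we call $\Delta_q$.

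Let $f_{t,p}$ be bounded smooth functions with bounded derivatives. For $\mu$ in row block $q$
and $i\in B_p$, the algorithm is
\begin{align}
r_\mu^t&=y_\mu-\sum_iF_{\mu i}\hat s_i^t
 +\frac{r_\mu^{t-1}}{\varphi_q^{t-1}}\sum_{p}\frac{J_{qp}}{N\gamma_p^t}
   \sum_{i\in B_p}\partial_Rf_{t,p}(R_i^t,z_i)\,,\\
R_i^{t+1}&=\hat s_i^t+\frac1{\gamma_p^{t+1}}\sum_q\sum_{\mu\text{ in block }q}
   \frac{F_{\mu i}r_\mu^t}{\varphi_q^t}\,,\qquad
\hat s_i^{t+1}=f_{t+1,p}(R_i^{t+1},z_i)\,.
\end{align}
Its coefficients are given by
\begin{equation}
\varphi_q^t=\Delta_q+\frac1L\sum_pJ_{qp}E_p^t\,,\qquad
\gamma_p^{t+1}=\sum_q\frac{a_qJ_{qp}}{\varphi_q^t}\,,\qquad
E_p^t=\E\Big[f_{t,p}\Big(S+\frac{G}{\sqrt{\gamma_p^t}},\sqrt hS+G'\Big)-S\Big]^2,
\label{blockDE}
\end{equation}
where $G'$ is another independent standard Gaussian variable. We start with $\gamma^0_p=0$ and
no memory term. Whenever $\gamma_p^t=0$, the function $f_{t,p}$ depends on $z$ alone and does
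not contribute to the memory term.

\medskip
\noindent{\bf State evolution} (Javanmard and Montanari \cite{JM}). \emph{For fixed $t$ and $p$,
the average of $(\hat s_i^t-s_i)^2$ over $i\in B_p$ converges in probability to $E_p^t$.}
\medskip

Lemma~1 of \cite{JM} states this for equal row blocks, a normalized $J$, a common noise law and
no side information. Its proof, in Sec.~3.5 there, is a change of variables into Theorem~1 of
the same paper. That theorem allows arbitrary block proportions, and arbitrary Lipschitz
functions of the iterates and of side variables whose empirical laws converge in each block with
their second moments. It therefore gives the form above, with side variables $(s_i,z_i)$ for the
columns and the noise for the rows. Since $f_{t,p}$ is bounded, the expectations converge too.

Smooth compactly supported functions are dense in $L^2$. Hence for any $\epsilon>0$ we can take
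$f_{t,p}$ so close to the posterior mean that
$m(h+\gamma_p^t)\le E_p^t\le m(h+\gamma_p^t)+\epsilon$.

\subsection{Staircase matrices}

To run BP on a staircase matrix, we cut each row at the end of its last complete column block
and count the piece that was cut off as noise. The number $L$ is a parameter of the decoder, and
the matrix does not depend on it. For large $L$ the recursion (\ref{blockDE}) becomes
$\gamma^{t+1}=T\gamma^t$, where
\begin{equation}
(T\gamma)(x)=\alpha\int_{(x,1]}\frac{\theta(\dd y)}{\varphi[\gamma](y)}\,,\qquad
\varphi[\gamma](y)=\Delta+\int_0^y m\big(h+\gamma(x)\big)\,\dd x\,. \label{DE}
\end{equation}
Here $\gamma(x)$ is the signal-to-noise ratio of component $xN$, and $\varphi(y)$ is the
effective noise of a row of length $yN$.

The map $T$ preserves the pointwise order of non-negative functions, and
$0\le T\gamma\le\alpha/\Delta$. By monotone convergence, the iterates started from $0$ increase
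to the least fixed point $\gamma^-$. Those started from $\alpha/\Delta$ decrease to the greatest
fixed point $\gamma^+$.

\begin{lemma}\label{lem:BP}
Take the limits $N\to\infty$, $\epsilon\to0$, $L\to\infty$, $t\to\infty$ in this order. Then,
uniformly in $y\in[0,1]$,
\begin{equation}
\frac1N\sum_{i\le yN}\E(\hat s_i^t-s_i)^2\longrightarrow
\int_0^ym\big(h+\gamma^-(x)\big)\,\dd x\,.
\end{equation}
The same holds if one row is deleted, uniformly in the choice of that row.
\end{lemma}

The proof is in Appendix~\ref{app:limit}. Accordingly $\EBP=\int_0^1m(\gamma^-(x))\,\dd x$, with
$h=0$. This error is reached to any fixed accuracy with a number of matrix-vector products that
does not depend on $N$.

\section{Asymptotic analysis: a single fixed point and Bayes optimality}\label{sec:analysis}

Throughout this section $\theta$ is concave.

\subsection{Uniqueness of the fixed point}

Suppose that the first $\tau N$ components are known, and remove them. By concavity, the
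remaining problem has no more rows of any given length than the original one. A fixed point
shifted to the left by $\tau$ should therefore be easier to reach than the fixed point itself.
We show that BP always does strictly better than such a shifted profile once it has reached it,
so the shift can be reduced to zero.

\begin{lemma}\label{lem:unique}
For all $P$, $\alpha>0$, $\Delta>0$ and $h\ge0$ we have $\gamma^-=\gamma^+$.
\end{lemma}

\begin{proof}
Let $\bar x$ be the right end of the support of $\theta$. Both fixed points are continuous, are
positive on $[0,\bar x)$, and vanish from $\bar x$ on. We extend them by zero beyond $1$. For
$0\le\tau\le\bar x$ put
\begin{equation}
g_\tau(x)=\gamma^+(x+\tau)\,,\qquad
c_\tau=\frac1{\Delta+V}\int_0^\tau m\big(h+\gamma^+(x)\big)\,\dd x\,.
\end{equation}
If $\tau>0$ then $0<c_\tau<1$. Since $\varphi\le\Delta+V$, we have for $y\le1-\tau$
\begin{equation}
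\varphi[g_\tau](y)=\varphi[\gamma^+](y+\tau)-c_\tau(\Delta+V)
\le(1-c_\tau)\,\varphi[\gamma^+](y+\tau)\,.
\end{equation}
Together with $\theta'(y)\ge\theta'(y+\tau)$, this gives for $x\le1-\tau$
\begin{equation}
(Tg_\tau)(x)\ge\frac\alpha{1-c_\tau}\int_x^{1-\tau}
\frac{\theta'(y+\tau)\,\dd y}{\varphi[\gamma^+](y+\tau)}=\frac{g_\tau(x)}{1-c_\tau}\,.
\label{gain}
\end{equation}
For larger $x$ we have $g_\tau(x)=0$, so $Tg_\tau\ge g_\tau/(1-c_\tau)$ everywhere.

The set of $\tau\in[0,\bar x]$ with $g_\tau\le\gamma^-$ is closed and contains $\bar x$. Let
$\tau$ be its smallest element, and suppose that $\tau>0$. Then
$\gamma^-=T\gamma^-\ge Tg_\tau\ge g_\tau/(1-c_\tau)$, that is,
$\gamma^--g_\tau\ge c_\tau\gamma^-$. The right side is bounded away from zero on
$[0,\bar x-\tau/2]$. By uniform continuity, $g_{\tau'}\le\gamma^-$ on this interval for some
$\tau'\in(\tau/2,\tau)$. Outside the interval $g_{\tau'}$ vanishes. This contradicts the
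minimality of $\tau$. Hence $\tau=0$ and $\gamma^+\le\gamma^-$.
\end{proof}

We write $\gamma_*$ for the fixed point, $\varphi_*=\varphi[\gamma_*]$, and
$E(\Delta,h)=\varphi_*(1)-\Delta$.

\subsection{The potential}

For a positive continuous function $\psi$ on $[0,1]$, let
$\gamma_\psi(x)=\alpha\int_{(x,1]}\psi\,\dd\theta$ and
\begin{equation}
U(\psi)=\int_0^12I\big(h+\gamma_\psi(x)\big)\,\dd x
+\alpha\int\big[\Delta\psi-1-\log(\Delta\psi)\big]\,\dd\theta\,,\qquad
\Phi(\Delta,h)=\inf_\psi U(\psi)\,. \label{U}
\end{equation}
We claim that the infimum is attained at $\psi=1/\varphi_*$. Write
$\varphi=\varphi[\gamma_\psi]$. Bounding the concave function $I$ by its tangent and exchanging
the two integrals, we get for any $\tilde\psi$
\begin{equation}
U(\tilde\psi)-U(\psi)\le\alpha\int
\big[\varphi\,(\tilde\psi-\psi)-\log(\tilde\psi/\psi)\big]\,\dd\theta\,.
\end{equation}
For $\tilde\psi=1/\varphi$ the integrand is $1-\varphi\psi+\log(\varphi\psi)\le0$, and
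$\gamma_{\tilde\psi}=T\gamma_\psi$. So a step of density evolution never increases $U$. After
one step, the iterates lie between those started from $0$ and from $\alpha/\Delta$. They
converge to $\gamma_*$ by Lemma~\ref{lem:unique}, and dominated convergence gives
$U(1/\varphi_*)\le U(\psi)$, as claimed.

For fixed $\psi$, the function $U$ is concave and $V$-Lipschitz in $h$, and $U+\alpha\log\Delta$
is affine in $\Delta$. Hence $\Phi$ is concave and Lipschitz in $h$, and $\Phi+\alpha\log\Delta$
is concave in $\Delta$. In particular $\Phi$ is locally absolutely continuous in each variable.
The function $U$ evaluated at the minimizer touches $\Phi$ from above. Therefore $E(\Delta,h)$
is a supergradient of $\Phi$ in $h$, and almost everywhere on each coordinate line
\begin{equation}
\partial_h\Phi=E(\Delta,h)\,,\qquad
-\partial_\Delta\Phi=\alpha\int\Big(\frac1\Delta-\frac1{\varphi_*}\Big)\dd\theta\,.
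\label{dPhi}
\end{equation}
The second integrand in (\ref{U}) is non-negative, and it vanishes for $\psi=1/\Delta$. Thus
\begin{equation}
2I(h)\le\Phi(\Delta,h)\le2I(h+\alpha/\Delta)\le2I(h)+\frac\alpha\Delta\,m(h)\,. \label{ends}
\end{equation}
So $\Phi-2I(h)$ tends to zero both when $\Delta\to\infty$ and when $h\to\infty$.

\subsection{Optimality of belief propagation}

We now prove Theorem~\ref{thm:main}(a). Let $\Phi_N(\Delta,h)$ be $2/N$ times the mutual
information between $\bs$ and $(\by,\bz)$, given $\bF$. The vector form of (\ref{scalar}) gives
\begin{equation}
\partial_h\Phi_N=\MMSE_N(\Delta,h)\,,\qquad
-\partial_\Delta\Phi_N=\frac1{N\Delta^2}\sum_\mu
\E\,{\rm Var}\big[(\bF\bs)_\mu\,\big|\,\by,\bz,\bF\big]\,.
\end{equation}
BP bounds both derivatives from above. For the first, Lemma~\ref{lem:BP} gives
\begin{equation}
\limsup_N\MMSE_N(\Delta,h)\le E(\Delta,h)\,. \label{b1}
\end{equation}
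For the second, let $\hat\bs^{(\mu)}$ be the posterior mean computed without row $\mu$ and
without $y_\mu$. That row is independent of $(\bs,\hat\bs^{(\mu)})$. Hence
$\omega_\mu=\sum_iF_{\mu i}(s_i-\hat s_i^{(\mu)})$ has second moment
\begin{equation}
v_\mu=\frac1N\sum_{i\le\ell_\mu}\E\big(s_i-\hat s_i^{(\mu)}\big)^2
\le\varphi_*(u_\mu)-\Delta+o(1)\,,
\end{equation}
uniformly in $\mu$, by Lemma~\ref{lem:BP}. The sum $\omega_\mu+\xi_\mu$ is a function of the
data. The best linear estimate of $\omega_\mu$ from this sum has error
$\Delta v_\mu/(\Delta+v_\mu)$, and it yields an estimate of $(\bF\bs)_\mu$ with the same error.
Therefore
\begin{equation}
\limsup_N\,(-\partial_\Delta\Phi_N)\le
\limsup_N\frac1N\sum_\mu\Big(\frac1\Delta-\frac1{\Delta+v_\mu}\Big)
\le\alpha\int\Big(\frac1\Delta-\frac1{\varphi_*}\Big)\dd\theta\,. \label{b2}
\end{equation}

We integrate these two bounds. Fatou's lemma applies, since $0\le\partial_h\Phi_N\le V$ and
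$0\le-\partial_\Delta\Phi_N\le MV/(N\Delta^2)$. Both $\Phi_N$ and $\Phi$ equal $2I(h)$ at
$\Delta=\infty$. So (\ref{b2}) and (\ref{dPhi}) give $\limsup_N\Phi_N\le\Phi$. In the other
direction, take $h'>h$. The side information alone gives $\Phi_N(\Delta,h')\ge2I(h')$. So
(\ref{b1}) and (\ref{dPhi}) give
\begin{equation}
\liminf_N\Phi_N(\Delta,h)\ge2I(h')-\big[\Phi(\Delta,h')-\Phi(\Delta,h)\big]\,.
\end{equation}
By (\ref{ends}), the right side tends to $\Phi(\Delta,h)$ as $h'\to\infty$. We conclude that
$\Phi_N\to\Phi$ for all $\Delta>0$ and $h\ge0$.

Side information cannot increase the optimal error. Hence for every $h>0$
\begin{equation}
\liminf_N\MMSE_N(\Delta,0)\ge\lim_N\frac{\Phi_N(\Delta,h)-\Phi_N(\Delta,0)}h
=\frac{\Phi(\Delta,h)-\Phi(\Delta,0)}h\ge E(\Delta,h)\,.
\end{equation}
The map $T$ increases with $h$. As $h\downarrow0$, its fixed point therefore decreases to a
limit. This limit is a fixed point at $h=0$, and so it is the unique one. Thus
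$E(\Delta,h)\to E(\Delta,0)=\EBP$. Together with (\ref{b1}), this proves
Theorem~\ref{thm:main}(a). \qed

BP cannot beat the posterior mean on any set of components, and the two total errors agree. So
they also agree on every interval of components.

\section{The phase diagram of the triangle}\label{sec:phase}

\subsection{Exact solution}

From now on $h=0$. Define
\begin{equation}
Z(\gamma)=\int_0^\gamma e^{-2I(r)/\alpha}\,\dd r\,.
\end{equation}

\begin{theorem}\label{thm:triangle}
For all $P$, $\alpha>0$ and $\Delta>0$, there is a unique $\gamma_0>0$ such that
\begin{equation}
\Delta=\frac{\alpha\,e^{-2I(\gamma_0)/\alpha}}{Z(\gamma_0)}\,. \label{param}
\end{equation}
For the triangular matrix, the asymptotic errors of BP and of the posterior mean both equal
\begin{equation}
E=\frac\alpha{Z(\gamma_0)}-\Delta=\Delta\big(e^{2I(\gamma_0)/\alpha}-1\big)\,, \label{Etri}
\end{equation}
which is a smooth function of $(\alpha,\Delta)\in(0,\infty)^2$. The error at position $x$ is
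$m(\gamma_*(x))$, where
\begin{equation}
Z(\gamma_*(x))=(1-x)\,Z(\gamma_0)\,. \label{profile}
\end{equation}
The mutual information per component converges to $I(\gamma_0)+(\Delta\gamma_0-\alpha)/2$.
\end{theorem}

\begin{proof}
For uniform $\theta$, the fixed point of (\ref{DE}) solves
\begin{equation}
\gamma_*'=-\alpha/\varphi_*\,,\qquad\varphi_*'=m(\gamma_*)\,,\qquad
\varphi_*(0)=\Delta\,,\qquad\gamma_*(1)=0\,.
\end{equation}
The quantity $\alpha\log\varphi_*+2I(\gamma_*)$ has derivative zero. Its value at $x=1$ gives
\begin{equation}
\varphi_*=(\Delta+E)\,e^{-2I(\gamma_*)/\alpha}\,. \label{conserved}
\end{equation}
It follows that $Z(\gamma_*(x))$ has the constant derivative $-\alpha/(\Delta+E)$, so
$Z(\gamma_*(x))=\alpha(1-x)/(\Delta+E)$. With $\gamma_0=\gamma_*(0)$, this identity and
(\ref{conserved}) at $x=0$ give (\ref{param})--(\ref{profile}).

The right side of (\ref{param}) has a decreasing numerator and an increasing denominator, and
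its derivative in $\gamma_0$ is strictly negative. This gives uniqueness, and smoothness by the
implicit function theorem. Finally, $2I(\gamma_*)+\alpha\log(\varphi_*/\Delta)=2I(\gamma_0)$ and
$\alpha\int_0^1\dd y/\varphi_*=\gamma_0$. Inserting these in (\ref{U}) gives
$\Phi=2I(\gamma_0)+\Delta\gamma_0-\alpha$.
\end{proof}

It is useful to compare (\ref{param}) with the fixed point equation of the homogeneous matrix,
$\Delta=\alpha/\gamma-m(\gamma)$. Its right side need not be monotone, and this is the origin of
the spinodal lines in \cite{KMSSZ}. The right side of (\ref{param}) is monotone for every
signal.

As a check, take $P={\cal N}(0,1)$ and $\alpha=1$, so that $2I(\gamma)=Z(\gamma)=\log(1+\gamma)$.
With $W$ the Lambert function we get, for large $\Delta$,
\begin{equation}
E=\Delta\big(e^{W(1/\Delta)}-1\big)=\sum_{k\ge0}\frac{k^k}{(k+1)!}\,(-\Delta)^{-k}\,.
\end{equation}
In this case the optimal error is $N^{-1}\E\,{\rm tr}(1+\bF^T\bF/\Delta)^{-1}$. The numbers
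$k^k/(k+1)!$ are indeed the moments of $\bF^T\bF$ found in \cite{DH}.

\subsection{Noiseless measurements}

\begin{corollary}\label{cor:noiseless}
As $\Delta\to0$, the error of the triangle tends to the value $E_0$ in (\ref{E0}). We have
$E_0=0$ for $\alpha>\underline d$ and $E_0>0$ for $\alpha<\underline d$.
\end{corollary}

\begin{proof}
By (\ref{param}), $\gamma_0\to\infty$, so (\ref{Etri}) gives $E\to\alpha/Z(\infty)$. If
$\underline d<d<\alpha$, there are arbitrarily large $\gamma$ with $2I(\gamma)\le d\log\gamma$.
For these, $Z(\gamma)\ge\gamma e^{-2I(\gamma)/\alpha}\ge\gamma^{1-d/\alpha}$, so
$Z(\infty)=\infty$. If $\alpha<d<\underline d$, the integrand of $Z$ is eventually smaller than
$r^{-d/\alpha}$, so $Z(\infty)<\infty$.
\end{proof}

If the measurements are exactly noiseless, the decoder can add a little noise itself and so come
arbitrarily close to $E_0$.

Consider the Gauss-Bernoulli law $P=(1-\rho)\delta_0+\rho\,{\cal N}(0,1)$. The chain rule gives
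$2I(\gamma)=\rho\log(1+\gamma)+2I_{\rm s}(\gamma)$, where $I_{\rm s}$ is the information about
the event $S\neq0$. It increases from $0$ to the binary entropy $H(\rho)$. Hence $E_0=0$ for
$\alpha\ge\rho$. For $\alpha<\rho$ the measure
$(\rho/\alpha-1)(1+\gamma)^{-\rho/\alpha}\dd\gamma$ has mass one, and its mass escapes to
infinity as $\alpha\uparrow\rho$. Therefore
\begin{equation}
\rho-\alpha\le E_0\le e^{2H(\rho)/\alpha}(\rho-\alpha)\,,\qquad
E_0\sim e^{2H(\rho)/\rho}\,(\rho-\alpha)\quad\text{as }\alpha\uparrow\rho\,.
\end{equation}
The transition is continuous and takes place at $\alpha=\rho$. Near it, the entropy of the
support only affects the slope of the error.

\subsection{Noisy measurements}\label{sec:noisy}

Assume that $\alpha>\overline D$, and choose $d$ between the two. Then $m(r)\le d/r$ for large
$r$. So there is a constant $C$ with $2I(\gamma)-2I(r)\le C+d\log(\gamma/r)$ for all
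$0<r<\gamma$. Integrating over $r$ shows that
\begin{equation}
\kappa=\sup_{\gamma>0}\frac{Z(\gamma)}{\gamma Z'(\gamma)}\le
\frac{\alpha\,e^{C/\alpha}}{\alpha-d}<\infty\,,\qquad\text{and hence}\qquad
Z(c^\kappa\gamma)\ge c\,Z(\gamma)\quad\text{for }c\ge1\,. \label{kappa}
\end{equation}
Now (\ref{param}) gives $\alpha/\Delta\le\kappa\gamma_0$, and (\ref{profile}) gives
$\gamma_*(x)\ge(1-x)^\kappa\gamma_0$. The error at position $x$ thus satisfies
\begin{equation}
m(\gamma_*(x))\le\frac{\kappa}{\alpha}\,\frac{\Delta}{(1-x)^{\kappa}}
\qquad\text{for all }\Delta>0\,. \label{stable}
\end{equation}
Away from the last components, the error is at most proportional to the noise variance.

The last components enter few measurements, and they dominate the total error. Suppose that
$2I(\gamma)/\log\gamma\to\rho<\alpha$. Then $Z(\gamma)=\gamma^{1-\rho/\alpha+o(1)}$, so
$\gamma_0=\Delta^{-1+o(1)}$ and
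\begin{equation}
E=\Delta^{1-\rho/\alpha+o(1)}\qquad\text{as }\Delta\to0\,.
\end{equation}
For $\rho>0$ this is worse than the $O(\Delta)$ of seeded bands \cite{DJM}. By (\ref{stable}),
measuring the last $\eta N$ components directly restores a total error $O(\Delta)$, for any
$\eta>0$.

\subsection{Convergence time}\label{sec:time}

We return to the type (iii) matrices of \cite{KMSSZ}. They have $L$ row blocks and $L$ column
blocks, with $J_{qp}=1$ for $p\le q$, $J_{q,q+1}=J\in[0,1]$, and zero variance elsewhere. Each
row block has $a_q=\alpha/L$, except that the first may be larger. We consider the recursion
(\ref{blockDE}) with $\Delta_q=0$ and $E_p^t=m(\gamma_p^t)$.

\begin{proposition}\label{prop:time}
Let $\alpha>\overline D$. There are positive constants $C,v,k$, depending only on $P$ and
$\alpha$, such that for all $L$ and $t\ge0$:

(a) after $t+1$ iterations, every block except the last $2t$ has error at most $CLe^{-vt}$;

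(b) after $t$ iterations, each of the last $\lfloor L/k^t\rfloor$ blocks has error at least
$m(1)$.
\end{proposition}

The proof is in Appendix~\ref{app:time}. In \cite{KMSSZ} the logarithmic time is attributed to
an exponential growth of the reconstructed region. Our proof follows the region that is not yet
reconstructed, and shows that it shrinks geometrically. It leaves open what happens in the last
$O(\log L)$ blocks. The last block is also where \cite{KMSSZ} report occasional failures.

\section{Other shapes: why the triangle is special}\label{sec:shapes}

\subsection{Every non-concave shape has a hard phase}\label{sec:converse}

We prove Theorem~\ref{thm:main}(b). The idea is to use a very sparse signal, whose components
are either almost known or almost unknown. Reconstruction is then described by the position of
a front. BP stops at the first obstacle to this front, whereas an exhaustive search can pass it.

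Let $\theta$ be non-concave, and put
\begin{equation}
\Lambda(x)=\int\log\Big(1+\frac{(y-x)_+}\Delta\Big)\theta(\dd y)\,,\qquad
w(x)=\int_{(x,1]}\frac{\theta(\dd y)}{\Delta+y-x}\,.
\end{equation}
The function $\Lambda$ is Lipschitz, and $\Lambda'=-w$ almost everywhere. As $\Delta\to0$,
$\Lambda(x)/\log(1/\Delta)$ converges pointwise to $\theta((x,1])$, which is not convex on
$[0,1]$. We may thus fix $\Delta>0$ for which $\Lambda$ is not convex on $[0,1]$.

Take a maximal open interval on which $\Lambda$ lies strictly above its convex envelope, and let
$b$ be its right end. On this interval the envelope is affine, of slope $-c$ say, and it meets
$\Lambda$ at both ends. The function $\Lambda(x)+cx$ is larger inside the interval than at its
left end. So $w(x_1)<c$ at some point $x_1<b$, and in particular $c>0$. We can therefore choose
$\beta>0$ such that
\begin{equation}
\beta w(x_1)<1<\beta c\,,\qquad\text{and we have}\qquad
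\Lambda(x)-\Lambda(b)\ge c\,(b-x)\quad\text{for }0\le x\le b\,. \label{geometry}
\end{equation}
Let $S=\rho^{-1/2}$ with probability $\rho$, and $S=0$ otherwise. We take
$\alpha=2\beta\rho\log(1/\rho)$, with $\rho$ small.

\emph{BP stops before $x_1$.} Fix $g\in(\beta w(x_1),1)$, and consider the scalar channel at
$\bar\gamma=g\alpha/\beta=2g\rho\log(1/\rho)$. Given $S\ne0$, the posterior odds of this event
are $\rho^{1-g}e^{\sqrt{2g\log(1/\rho)}\,G}/(1-\rho)$. They tend to zero in probability as
$\rho\to0$. Moreover $1-m(\bar\gamma)$ equals the mean posterior probability of $S\neq0$, given
$S\ne0$. Hence $m(\bar\gamma)\to1$.

Take $\eta>0$ with $\beta w(x_1)\le(1-\eta)g$, and take $\rho$ so small that
$m(\bar\gamma)\ge1-\eta$. Suppose that $\gamma^t\le\bar\gamma$ on $[x_1,1]$, as is true for
$t=0$. Then $\varphi[\gamma^t](y)\ge(1-\eta)(\Delta+y-x_1)$ for $y\ge x_1$. It follows that
$\gamma^{t+1}\le\alpha w(x_1)/(1-\eta)\le\bar\gamma$ on $[x_1,1]$. By induction,
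\begin{equation}
\EBP\ge(1-\eta)(1-x_1)\,. \label{stuck}
\end{equation}

\emph{Exhaustive search reaches $b$.} The following is proved in Appendix~\ref{app:search}.

\begin{lemma}\label{lem:search}
Assume (\ref{geometry}). For every $\epsilon>0$ and all small enough $\rho$,
$\limsup_N\MMSE_N\le1-b+3\epsilon$.
\end{lemma}

Since $x_1<b$, this bound is smaller than (\ref{stuck}) when $\eta$ and $\epsilon$ are small.
This proves Theorem~\ref{thm:main}(b). \qed

\subsection{Only one concave shape achieves the threshold}

\begin{corollary}
Let $\theta$ be concave, and let $\theta'(1)$ be the left limit of its density at $1$. As
$\Delta\to0$, the optimal error tends to zero if $\alpha\theta'(1)>\underline d$. It stays
bounded away from zero if $\alpha\theta'(1)<\underline d$.
\end{corollary}

\begin{proof}
Since $\theta'\ge\theta'(1)$, the iterates of (\ref{DE}) are at least those of a triangle of
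rate $\alpha\theta'(1)$. The first claim follows from Corollary~\ref{cor:noiseless}. For the
second, choose $x_0<1$ and $0<\alpha_0<\underline d$ with $\alpha\theta'\le\alpha_0$ on
$[x_0,1]$. On this interval, the iterates can only increase if we replace $\alpha\theta'$ by
$\alpha_0$ and drop the contribution of $[0,x_0]$ to $\varphi$. After rescaling the interval, we
obtain a triangle with rate $\alpha_0$ and noise $\Delta/(1-x_0)$. Its error has a positive
limit by Corollary~\ref{cor:noiseless}.
\end{proof}

A non-increasing probability density on $(0,1]$ has $\theta'(1)\le1$, with equality only if it
is constant. So \emph{the triangle is the only staircase shape that has no hard phase and whose
threshold is the information dimension.}

\section{Conclusion}

For staircase Gaussian matrices, the existence of a hard phase is decided by a geometric
condition: there is none, for any signal, rate and noise level, exactly when the shape is
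concave. The triangle is the extreme concave shape. It needs no seed, because deleting its first
columns leaves another triangle, and the same invariance makes its density evolution integrable.

Two questions remain open. One is the classification of general variance profiles, beyond the
staircases. The other is the case of a mismatched signal model, studied in \cite{KMSSZ}. There
the error and the estimated variance evolve separately, and our monotonicity argument does not
apply as it stands.

\appendix

\section{From block matrices to staircase matrices}\label{app:limit}

We prove Lemma~\ref{lem:BP}, with $P$ centered. Let $B_p=\{i:(p-1)N/L<i\le pN/L\}$. For
$1\le q\le L$, row block $q$ consists of the rows with $q/L\le u_\mu<(q+1)/L$. Thus
$a_q=\alpha\theta([q/L,(q+1)/L))$. We discard the rows with $u_\mu<1/L$ and the blocks with
$a_q=0$. In row block $q$ we keep the first $q$ column blocks, which gives
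$J_{qp}={\bf 1}\{p\le q\}$. The noise in row $\mu$ becomes
\begin{equation}
\xi_\mu+\sum_{qN/L<i\le\ell_\mu}F_{\mu i}s_i\,.
\end{equation}
These variables, together with $\bs$ and $\bz$, are independent of the entries that are kept.
Given $\bs$, they are independent centered Gaussian variables. By the law of large numbers their
variances are $\Delta+V(u_\mu-q/L)+o(1)$, uniformly in $\mu$. State evolution therefore applies,
with $\Delta\le\Delta_q\le\Delta+V/L$. Deleting an arbitrary row for each $N$ changes none of
its hypotheses. This gives the uniformity in the deleted row.

For fixed $t$ and $L$, let $\epsilon\to0$. By continuity of $m$, the recursion (\ref{blockDE})
tends to the one with $E_p^t=m(h+\gamma_p^t)$. Write its solution as a step function
$\gamma_L^t(x)=\gamma^t_{\lceil Lx\rceil}$. Then
\begin{equation}
\gamma_L^{t+1}(x)=\alpha\int_{[\lceil Lx\rceil/L,\,1]}
\frac{\theta(\dd y)}{\Delta_{\lfloor Ly\rfloor}
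+\int_0^{\lfloor Ly\rfloor/L}m\big(h+\gamma_L^t(x')\big)\,\dd x'}\,.
\end{equation}
By induction on $t$ and dominated convergence, $\gamma_L^t(x)\to(T^t0)(x)$ as $L\to\infty$, at
every $x\in(0,1)$ that is not an atom of $\theta$. Also $T^t0\uparrow\gamma^-$. The error
profiles are bounded by $V$, so they converge in $L^1$. Their integrals over $[0,y]$ then
converge uniformly in $y$. The block that contains $yN$ contributes at most $V/L$, which is
negligible. \qed

\section{Convergence time for block triangular matrices}\label{app:time}

We prove Proposition~\ref{prop:time}. Number the row and column blocks from the end. Row block
$i$ then sees the column blocks $l\ge i$ with weight one, and block $i-1$ with weight $J\le1$.
Hence
\begin{equation}
\gamma_j^{t+1}\ge\alpha\sum_{i=1}^j\Big[\sum_{l=\max(1,i-1)}^L m(\gamma_l^t)\Big]^{-1}.
\label{lower}
\end{equation}

\emph{Part (a).} Fix $\alpha'\in(\overline D,\alpha)$, and define $Z$ and $\kappa$ with
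$\alpha'$ in place of $\alpha$. By (\ref{kappa}), $Z$ is unbounded. For $u\ge0$ put
\begin{equation}
\Gamma(u)=Z^{-1}(\alpha'u)\,,\qquad Q(u)=e^{-2I(\Gamma(u))/\alpha'}\,.
\end{equation}
Then $\Gamma'=\alpha'/Q$ and $Q'=-m(\Gamma)$. So $\Gamma$ is convex, with $\Gamma(0)=0$ and
$\Gamma(u)\ge\alpha'u$, and $\int_u^\infty m(\Gamma)\le Q(u)$. Define $v>0$ by
$e^{\kappa v}=\alpha/\alpha'$. By (\ref{kappa}), $\Gamma(e^vu)\le(\alpha/\alpha')\Gamma(u)$.

Suppose that at some iteration $\gamma_l\ge\Gamma(c(l-n))$ for all $n<l\le L$, with $c>0$ and an
integer $n\ge0$. For $i\ge n+3$, comparison with an integral bounds the bracket in (\ref{lower})
by $Q(c(i-n-2))/c$. Since $1/Q$ is increasing, the next iterate satisfies, for $j>n+2$,
\begin{equation}
\gamma_j^{\rm new}\ge\alpha\sum_{r=1}^{j-n-2}\frac c{Q(cr)}
\ge\alpha\int_0^{c(j-n-2)}\frac{\dd u}{Q(u)}
=\frac\alpha{\alpha'}\,\Gamma\big(c(j-n-2)\big)\ge\Gamma\big(ce^v(j-n-2)\big)\,.
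\end{equation}
So one iteration replaces $(c,n)$ by $(ce^v,n+2)$. To start, define $c_1$ by
$\Gamma(c_1)=\alpha/V$. Then (\ref{lower}) and convexity give
$\gamma_j^1\ge\alpha j/(VL)\ge\Gamma(c_1j/L)$. It follows that for $j>2t$
\begin{equation}
\gamma_j^{t+1}\ge\Gamma\big(c_1e^{vt}(j-2t)/L\big)\ge\alpha'c_1e^{vt}/L\,.
\end{equation}
Since $m(\gamma)\le1/\gamma$, this proves (a).

\emph{Part (b).} Fix an integer $k\ge\max\{4,4\alpha/m(1)\}$. Suppose that $\gamma_l^t\le1$ for
all $l\le n$, as is true for $t=0$ and $n=L$. Let $1\le j\le n/k$. Column block $j$ is seen only
by the row blocks $i\le j+1$. We have $j+1\le2n/k\le n/2$, so the seed is not among them. Each
of them sees at least $n/2$ column blocks of error at least $m(1)$ with weight one. Hence
\begin{equation}
\gamma_j^{t+1}\le\frac{\alpha\,(2n/k)}{n\,m(1)/2}\le1\,.
\end{equation}
So one iteration replaces $n$ by $\lfloor n/k\rfloor$, which proves (b). \qed

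\section{Exhaustive search for very sparse signals}\label{app:search}

We prove Lemma~\ref{lem:search}. Let $n=\lfloor bN\rfloor$, and let $A$ be the part of the
support of $\bs$ that lies in $\{1,\dots,n\}$. For $C\subset\{1,\dots,n\}$ define
\begin{equation}
r_\mu(C)=y_\mu-\rho^{-1/2}\sum_{i\in C}F_{\mu i}\,,\qquad
\sigma_\mu=\Delta+(u_\mu-b)_+\,,\qquad
\tau_\mu(C)=\sigma_\mu+\frac{|C\cap[1,\ell_\mu]|}{\rho N}\,.
\end{equation}
Note that $\tau_\mu(C)$ is non-decreasing in $\mu$. The decoder maximizes the score
\begin{equation}
{\cal L}(C)=\rho^{|C|}\prod_\mu\sigma_\mu^{-1/2}e^{-r_\mu(C)^2/(2\sigma_\mu)}
\end{equation}
over the sets with $|C|\le(b+\epsilon)\rho N$. It outputs $\rho^{-1/2}$ on the best set, and
zero on all other components.

With probability tending to one, the support of $\bs$ has $\rho j+o(N)$ points in $[1,j]$,
uniformly in $j\le N$. We condition on such a signal. The set $A$ is then admissible. Every
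candidate has the form $(A\setminus D)\cup D'$, with $D\subset A$ and $D'$ disjoint from $A$.

\emph{Residuals.} For fixed $D$, the $r_\mu(A\setminus D)$ are independent centered Gaussian
variables of variance $\tau_\mu(D)+o(1)\le\Delta+2$. Let $\delta>0$, and consider the event that
\begin{equation}
\Big|\sum_{\mu\le j}\big[r_\mu(A\setminus D)^2-\tau_\mu(D)\big]\Big|\le\delta M
\qquad\text{for all }j\le M\text{ and all }D\subset A\,. \label{good}
\end{equation}
By Bernstein's inequality it fails with probability at most $2^{|A|+1}Me^{-c'M}$, where $c'>0$
depends only on $\delta$ and $\Delta$. Since $M\sim2\beta\rho N\log(1/\rho)$, this tends to zero
if $\rho$ is small. On this event, summation by parts shows that the full sum in (\ref{good}),
with any non-increasing weights in $[0,1/\Delta]$, is at most $\delta M/\Delta$ in absolute
value. With $D=\emptyset$ and the weights $1/\sigma_\mu$ we get
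\begin{equation}
{\cal L}(A)\ge\rho^{|A|}\exp\Big(-\frac12\sum_\mu(1+\log\sigma_\mu)
-\frac{\delta M}{2\Delta}\Big)\,. \label{true}
\end{equation}

\emph{Wrong candidates.} Let $\E'$ be the average over the columns outside the support of $\bs$.
These columns are independent of $\by$ and of the event (\ref{good}). A Gaussian convolution
gives, on that event,
\begin{align}
\E'{\cal L}\big((A\setminus D)\cup D'\big)
&=\rho^{|A|-|D|+|D'|}\prod_\mu\tau_\mu(D')^{-1/2}
 e^{-r_\mu(A\setminus D)^2/(2\tau_\mu(D'))}\nonumber\\
&\le\rho^{|A|-|D|+|D'|}\exp\Big(-\frac12\sum_\mu\big(1+\log\tau_\mu(D)\big)
 +\frac{\delta M}{2\Delta}\Big)\,. \label{false}
\end{align}
Here we used the weights $1/\tau_\mu(D')$, and then the inequality
$\log\tau'+\tau/\tau'\ge1+\log\tau$.

Write $|D|=(b-x)\rho N$, so that $-o(1)\le x\le b$. At most $(b-u_\mu)_+\rho N+o(N)$ points of
$D$ lie beyond $\ell_\mu$. Hence $\tau_\mu(D)\ge\Delta+(u_\mu-x)_+-o(1)$. By (\ref{geometry}),
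uniformly in $D$,
\begin{equation}
\frac12\sum_\mu\log\frac{\tau_\mu(D)}{\sigma_\mu}
\ge\frac M2\big[\Lambda(x)-\Lambda(b)\big]-o(N)\ge\beta c\,|D|\log(1/\rho)-o(N)\,.
\end{equation}
We divide (\ref{false}) by (\ref{true}), and sum over all $D'$ and all $D$ with
$|D|\ge\epsilon\rho N$. We have $\sum_{D'}\rho^{|D'|}\le e^{\rho N}$, and there are at most
$2^{|A|}\le e^{\rho N}$ sets $D$. The sum is therefore at most
\begin{equation}
\exp\Big(\rho N\Big\{2-\Big[(\beta c-1)\epsilon-\frac{2\beta\delta}\Delta\Big]
\log\frac1\rho\Big\}+o(N)\Big)\,.
\end{equation}
Choose $\delta=(\beta c-1)\epsilon\Delta/(4\beta)$, and then $\rho$ small. The bound tends to
zero. By Markov's inequality, with probability tending to one, no candidate with
$|D|\ge\epsilon\rho N$ scores as high as $A$.

The maximizer thus has $|D|<\epsilon\rho N$, and the size constraint gives
$|D'|\le2\epsilon\rho N+o(N)$. The first $n$ components contribute at most $3\epsilon+o(1)$ to
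the error, and the others contribute $1-b+o(1)$. The squared norm of the estimate is $O(N)$ and
the signal is bounded, so the same bound holds in expectation. \qed

\end{document}
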